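\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Sharp Threshold for the Error Floor of Federated Learning under Average Packet Error and Pruning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this letter, we ask how accurately wireless federated learning (FL) can train a smooth non-convex model when only each user's average packet error rate $\bar q_i$ and average pruning rate are guaranteed, so that outages may come in long bursts. We study the dimension-free minimax error floor over all first-order protocols, including those with memory, local steps and retransmission. Without pruning, the floor is zero if and only if $\sum_i\bar q_i<1$. Its supremum over the initial optimality gap is exactly $\xi_1\mu^2/(1-\xi_2\mu^2)$, or infinite if $\xi_2\mu^2\ge1$. Here $\xi_1,\xi_2$ are the usual constants bounding local gradients, and $\mu$ is the largest share of the data that the channel can keep silent in every round. With worst-case pruning of bounded distortion, we give the floor in closed form up to an absolute constant, provided that $\bar q_i\le1/2$, $\xi_2\le1/8$ and the initial gap is not small. Both upper bounds are attained by gradient descent that discards bad rounds.
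\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ireless} federated learning (FL) saves latency at the expense of accuracy. Pruned models give distorted gradients, and faster transmission loses more packets. Resources are commonly allocated by minimizing an upper bound on the resulting learning error. It is therefore important to know how much of that error is unavoidable.

Chen \textit{et al.} in \cite{chen} bounded the effect of packet errors for strongly convex losses, and Liu \textit{et al.} in \cite{liu} bounded the effect of pruning. Ren, Ni and Tian in \cite{ren} treated both for non-convex losses. As the number of rounds grows, their bound on the squared gradient norm tends to
\begin{equation}\label{old}
\frac{8\xi_1\sum_i w_i\bar q_i+2\beta^2ID^2\sum_iw_i^2\bar\rho_i}{1-8\xi_2},
\end{equation}
where $w_i$, $\bar q_i$ and $\bar\rho_i$ are the data share, average packet error rate and average pruning rate of user $i$. They inferred that longer training removes neither term and that users with more samples matter most. However, (\ref{old}) is an upper bound for one aggregation rule.

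Other works suggest two opposite answers. If losses are regular in time, their bias can be removed by reweighting \cite{salehi}, by reusing old gradients \cite{gu}, or by other compensation schemes \cite{xiang}. If an adversary may drop a share $\epsilon$ of the data in every round, Su \textit{et al.} in \cite{su} found a positive minimax floor and determined it up to a constant factor. Their budget allows the same users to be silenced forever. In a related direction, Tyurin in \cite{tyurin} derived optimal time complexities for given time-varying worker speeds. These results do not determine the floor in the setting of (\ref{old}), where the timing of losses is arbitrary but every user may be heard in most of an unbounded number of rounds.

We determine the floor in that setting. Our contributions are as follows.
\begin{itemize}
\item[1)] Without pruning, we prove a sharp threshold at $\sum_i\bar q_i=1$. For all sample numbers and rates, we find the smallest expression, independent of the initial gap, that can replace the packet error term of (\ref{old}). Its constant is exact.
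\item[2)] With worst-case pruning, we give a closed form that is tight up to an absolute constant when $\bar q_i\le1/2$, $\xi_2\le 1/8$ and the initial gap is not small. It shows that the two impairments do not simply add.
\item[3)] We attain these limits by selecting rounds, and we characterize the deadlines compatible with a zero floor.
\end{itemize}

The converses use the principle of hiding a chain of directions \cite{carmon} and distributing it among machines \cite{as}. Appendix C also adapts the smoothed progress indicator of \cite{arjevani}. A recent construction for individually smooth components appears in \cite{peng}. The exact constant comes from a different construction, a cone whose nested shells belong to different groups of users.

\section{System Model}
A base station (BS) serves $I$ user equipments (UEs) for $S$ rounds. UE $i$ has $K_i$ samples, with $K_1\ge\dots\ge K_I>0$. We write $w_i=K_i/\sum_jK_j$ and $w(A)=\sum_{i\in A}w_i$.

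\subsection{Communication Model}
The downlink is reliable. In round $s$, UE $i$ has pruning rate $\rho_{i,s}\in[0,1]$, and its uplink packet is lost with probability $q_{i,s}\in[0,1]$. Losses are independent across rounds and do not depend on the packets' contents. A \emph{channel} specifies such a schedule for each horizon $S$. It is \emph{admissible} for given rates $\bar q_i,\bar\rho_i\in[0,1]$ if, for all $i$,
\[
\limsup_{S\to\infty}\frac1S\sum_{s=1}^Sq_{i,s}\le\bar q_i,\quad
\limsup_{S\to\infty}\frac1S\sum_{s=1}^S\rho_{i,s}\le\bar\rho_i .
\]
Thus an outage may last for a constant fraction of the training time.

\subsection{Federated Learning Model}
A \emph{task} consists of a dimension $d$, a public initial model $W_0$, local losses $F_i:\R^d\to\R$ and pruning rules. The global loss is $F=\sum_iw_iF_i$. UE $i$ accesses its loss through an oracle. A call at $W$ returns the pruned model $\tilde W$ together with $F_i(\tilde W)$ and $\nabla F_i(\tilde W)$.

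In each round of a \emph{protocol}, the BS sends arbitrary messages. Each UE then makes at most $Q$ adaptive oracle calls and sends an arbitrary message to the BS. The number $Q$ is finite and may depend on $S$, but not on $d$. All parties may use randomness, unlimited memory and knowledge of the whole schedule. After round $S$, the BS outputs $\hat W$. This class includes local training, stored gradients, control variates and retransmission.

\section{Convergence Limits and Problem Formulation}
\subsection{Convergence Limits}
Fix $\beta,\Delta,\xi_1,D>0$ and $\xi_2\ge0$. Tasks satisfy the following assumptions.

\noindent\textbf{Assumption 1.} Each $\nabla F_i$ is $\beta$-Lipschitz, and the initial gap satisfies $F(W_0)-\inf F\le\Delta$.

\noindent\textbf{Assumption 2.} For all $i$ and $W$,
\[\|\nabla F_i(W)\|^2\le\xi_1+\xi_2\|\nabla F(W)\|^2 .\]

\noindent\textbf{Assumption 3.} Pruning sets some weights to zero, and $\|\tilde W-W\|^2\le\rho_{i,s}D^2$.

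Assumption 3 is the distortion bound through which pruning enters the proof in \cite{ren}. We impose nothing else on the pruning rule. Theorem \ref{exact} also covers the following weaker form of Assumption 2, which is used in \cite{su}.

\noindent\textbf{Assumption 2$'$.} For all $W$,
\[\textstyle\sum_iw_i\|\nabla F_i(W)\|^2\le\xi_1+\xi_2\|\nabla F(W)\|^2 .\]

The \emph{error floor} is
\begin{equation}\label{floor}
\Gamma=\sup_{\substack{\text{admissible}\\ \text{channels}}}\limsup_{S\to\infty}\ \inf_{\text{protocols}}\ \sup_{\text{tasks}}\ \E\|\nabla F(\hat W)\|^2 .
\end{equation}
Like (\ref{old}), it is uniform in the dimension. Our hard tasks need a dimension that grows only logarithmically in $SQ$.

Let $\mathcal P$ be the set of laws $\nu$ of a random set $A$ of UEs such that $\Pr(i\in A)\le\bar q_i$ for all $i$. Define the \emph{outage mass}
\begin{equation}\label{mu}
\mu=\max_{\nu\in\mathcal P}\ \min_{A:\,\nu(A)>0}w(A).
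\end{equation}
The maximum exists because $w(A)$ takes finitely many values.

\begin{lemma}\label{mass}
Let $\bar q=\sum_iw_i\bar q_i$.
\begin{itemize}
\item[(a)] $\mu=0$ if and only if $\sum_i\bar q_i<1$.
\item[(b)] $\bar q-w_1\le\mu\le\bar q$.
\item[(c)] If all $K_i$ are equal, then $\mu=\lfloor\sum_i\bar q_i\rfloor/I$.
\item[(d)] If $\sum_i\bar q_i=1$, then $\mu=\min\{w_i:\bar q_i>0\}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Every $\nu\in\mathcal P$ has $\E|A|\le\sum_i\bar q_i$ and $\E w(A)\le\bar q$. This gives the upper bounds in (a)--(c).

For the lower bounds we use systematic sampling \cite{madow}. Lay half-open intervals of lengths $\bar q_1,\bar q_2,\dots$ end to end from $0$. Let $\omega$ equal $w_i$ on the $i$-th interval and $0$ afterwards. For $U$ uniform on $[0,1)$, let $A$ index the intervals that meet $\{U,U+1,\dots\}$. Then $\Pr(i\in A)=\bar q_i$ and $|A|\ge\lfloor\sum_i\bar q_i\rfloor$. Since $\omega$ is non-increasing, $w(A)=\sum_{j\ge0}\omega(U+j)\ge\int_1^\infty\omega\ge\bar q-w_1$.

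In (d), an almost surely nonempty $A$ must equal $\{i\}$ with probability exactly $\bar q_i$.
\end{IEEEproof}

\begin{theorem}\label{exact}
Suppose that no UE prunes and that Assumption 1 holds. Let $\kappa=\mu^2$ under Assumption 2, and $\kappa=\mu$ under Assumption 2$'$. Then
\begin{equation}\label{main}
\sup_{\Delta>0}\Gamma=
\begin{cases}
\dfrac{\xi_1\kappa}{1-\xi_2\kappa},&\xi_2\kappa<1,\\[1ex]
\infty,&\xi_2\kappa\ge1 .
\end{cases}
\end{equation}
Moreover, for each fixed $\Delta$, $\Gamma=0$ if and only if $\sum_i\bar q_i<1$.
\end{theorem}
\begin{IEEEproof}
See Section \ref{sol} and Appendix B.
\end{IEEEproof}

Theorem \ref{exact} changes the picture given by (\ref{old}) in three ways. First, packet errors cause no floor below a threshold that does not involve the sample numbers. At the threshold, the floor jumps to a value set by the lossy UE with the \emph{fewest} samples. Second, under Assumption 2 and for $w_1\ll\bar q$, we have $\kappa\approx\bar q^{\,2}$, so the dependence on small error rates is quadratic. The requirement $\xi_2<1/8$ is replaced by the exact condition $\xi_2\mu^2<1$. Third, memory and retransmission cannot improve (\ref{main}). For example, $100$ UEs that each deliver $99\%$ of their packets already have a positive floor under every protocol.

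With a single outage window, the same proof applies to the model of \cite{su} with exact gradients and all clients sampled. If $\epsilon=w(A)$ for some $A$, it gives (\ref{main}) with $\kappa=\epsilon$. The bounds of \cite{su} locate this value up to a constant factor for $\xi_2\epsilon\le0.01$.

We now include pruning. For $\xi_2<1$, put $G^2=\xi_1/(1-\xi_2)$ and
\[
b(\rho)=\min\Big\{1,\frac{\beta D}{G}\sqrt{\min\{\rho,1\}}\Big\},\qquad
\eta_k=1-\sum_{i\le k}\bar q_i .
\]
Define
\begin{equation}\label{Lam}
\Lambda=\min_{\substack{0\le k\le I\\ \eta_k>0}}\bigg\{\sum_{i>k}w_i\min\Big\{1,\frac{\bar q_i}{\eta_k}\Big\}+\sum_{i=1}^Iw_i\,b\Big(\frac{\bar\rho_i}{\eta_k}\Big)\bigg\}.
\end{equation}

\begin{theorem}\label{joint}
Let Assumptions 1--3 hold with $\xi_2\le1/8$, and let $\bar q_i\le1/2$ for all $i$. There is an absolute constant $c>0$ such that
\[
c\,\min\{1,\beta\Delta/G^2\}^2\,G^2\Lambda^2\le\Gamma\le G^2\Lambda^2 .
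\]
In particular, $\Gamma=\Theta(G^2\Lambda^2)$ whenever $\beta\Delta\ge G^2$.
\end{theorem}
\begin{IEEEproof}
See Section \ref{sol} and Appendix C.
\end{IEEEproof}

The $k$-th term of (\ref{Lam}) is the cost of insisting on the $k$ largest UEs. Their packet errors disappear, but all other impairments can be concentrated on the remaining fraction $\eta_k$ of the rounds. If all $\bar q_i>0$, $\sum_i\bar q_i<1$ and the pruning rates are small enough, the minimum is at $k=I$ and
\[
G^2\Lambda^2=\frac{\beta^2D^2\big(\sum_iw_i\sqrt{\bar\rho_i}\big)^2}{1-\sum_i\bar q_i}.
\]
In this regime packet errors multiply the pruning floor. Note that the converse uses the worst rule allowed by Assumption 3, so a particular pruning rule may do better.

When $\beta\Delta\ll\xi_1$, stored gradients give a smaller floor.

\begin{proposition}\label{small}
Suppose that no UE prunes and that all $\bar q_i\le1/2$. Under Assumption 1 alone, $\Gamma\le128\beta\Delta\sum_iw_i\bar q_i^2$. If Assumption 2 also holds with $\xi_2\le1/8$, and the UEs have equal $K_i$ and equal $\bar q_i$, then $\Gamma=\Theta(\mu^2\min\{\xi_1,\beta\Delta\})$.
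\end{proposition}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\subsection{Problem Formulation}
Following \cite{ren}, let UE $i$ use bandwidth $B_i$ and transmit at a continuous increasing rate $R_i^{\rm u}(B_i)$. Let its average error rate $\bar q_i(B_i)$ be non-decreasing. Denote its unpruned training time by $t_i^{\rm c}$, the model size by $D_{\rm M}$ and the total bandwidth by $B$. The shortest deadline that causes no floor is
\begin{equation}\label{prob}
\begin{aligned}
\inf_{\bar{\boldsymbol\rho},\mathbf B,t}\ \ &t\qquad{\rm s.t.}\quad \Gamma=0,\quad \textstyle\sum_iB_i\le B,\quad B_i\ge0,\\
&(1-\bar\rho_i)\big(t_i^{\rm c}+D_{\rm M}/R_i^{\rm u}(B_i)\big)\le t,\quad\forall i .
\end{aligned}
\end{equation}

\section{Proposed Solution}\label{sol}
\subsection{Selection of Rounds}
Algorithm \ref{alg} updates the model only in rounds with a low impairment score. It does not use the probabilities $q_{i,s}$. Without pruning we set $b(0)=0$, so $G$ is not needed.

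\begin{algorithm}[t]
\caption{Gradient Descent with Round Selection}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $W=W_0$ and a threshold $\tau$.
\FOR{$s=1,\dots,S$}
\STATE Broadcast $W$. UE $i$ sends $\nabla F_i(\tilde W^i)$. Let $A$ be the set of UEs whose packets are lost.
\STATE Compute $o_s=w(A)+\sum_{i\notin A}w_ib(\rho_{i,s})$.
\IF{$o_s\le\tau$}
\STATE Set $g=\sum_{i\notin A:\ b(\rho_{i,s})<1}w_i\nabla F_i(\tilde W^i)$.
\STATE Record $W$, then set $W\leftarrow W-g/\beta$.
\ENDIF
\ENDFOR
\STATE \textbf{Output} a uniformly chosen recorded model, or $W_0$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{descent}
Suppose that $\|g-\nabla F(W)\|^2\le x+y\|\nabla F(W)\|^2$ in every accepted round, where $x\ge0$ and $0\le y<1$. Let $\alpha_S=S^{-1}\sum_s\Pr(o_s\le\tau)$. Then
\[
\E\|\nabla F(\hat W)\|^2\le\frac{x+4\beta\Delta/(\alpha_SS)}{1-y}.
\]
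\end{lemma}
\begin{IEEEproof}
By smoothness, an accepted round lowers $F$ by at least $(\|\nabla F\|^2-\|g-\nabla F\|^2)/(2\beta)$. Let $N$ be the number of accepted rounds. Summing over them shows that, given the losses, the output has mean squared gradient at most $(x+2\beta\Delta/\max\{N,1\})/(1-y)$. This also holds for $N=0$, since $\|\nabla F(W_0)\|^2\le2\beta\Delta$. As $N$ is a sum of independent indicators,
\[
\E\frac1{\max\{N,1\}}\le2\int_0^1\E z^N dz\le2\int_0^1e^{-(1-z)\E N}dz\le\frac2{\E N}.
\]
Finally, $\E N=\alpha_SS$.
\end{IEEEproof}

\begin{IEEEproof}[Upper bound in Theorem \ref{exact}]
Assume $\xi_2\kappa<1$ and take $\tau=\mu$. In an accepted round, $\nabla F-g=\sum_{i\in A}w_i\nabla F_i$ with $w(A)\le\mu$. Its squared norm is at most $\kappa(\xi_1+\xi_2\|\nabla F\|^2)$. This follows from the triangle inequality under Assumption 2, and from the Cauchy--Schwarz inequality under Assumption 2$'$.

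By (\ref{mu}), every $\nu\in\mathcal P$ gives positive probability to $\{w(A)\le\mu\}$. By compactness, this probability is at least some $\alpha>0$ on $\mathcal P$. The laws of the lost set in a uniformly random round have all their limit points in $\mathcal P$. Hence $\liminf\alpha_S\ge\alpha$, and Lemma \ref{descent} gives error at most $\xi_1\kappa/(1-\xi_2\kappa)+O(1/S)$.
\end{IEEEproof}

\begin{IEEEproof}[Upper bound in Theorem \ref{joint}]
Since $\|\nabla F\|\le\max_i\|\nabla F_i\|$, Assumption 2 implies $\|\nabla F_i\|\le G$. A UE omitted from $g$ contributes an error of at most $w_iG$. An included UE contributes at most $w_i\beta D\sqrt{\rho_{i,s}}=w_iGb(\rho_{i,s})$. Hence $\|g-\nabla F\|\le Go_s$.

Let $k$ attain (\ref{Lam}) and fix $\tau>\Lambda$. In a uniformly random round, UEs $1,\dots,k$ all succeed with probability at least $\eta_k-o(1)$. Given this event, UE $i$ fails with probability at most $\min\{1,\bar q_i/\eta_k\}+o(1)$, and its mean pruning rate is at most $\bar\rho_i/\eta_k+o(1)$. The function $b$ is continuous, concave and non-decreasing, so the conditional mean of $o_s$ is at most $\Lambda+o(1)$. Markov's inequality gives $\liminf\alpha_S\ge\eta_k(1-\Lambda/\tau)>0$. Lemma \ref{descent} yields $\Gamma\le G^2\tau^2$. Now let $\tau\downarrow\Lambda$.
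\end{IEEEproof}

\subsection{Allocation of Bandwidth}
Let $B_i(t)$ be the least bandwidth with $t_i^{\rm c}+D_{\rm M}/R_i^{\rm u}(B_i)\le t$, and let it be infinite if there is none.

\begin{proposition}
Under the hypotheses of Theorem \ref{joint}, a deadline $t$ is feasible in (\ref{prob}) if and only if $\sum_iB_i(t)\le B$ and $\sum_i\bar q_i(B_i(t))<1$.
\end{proposition}
\begin{IEEEproof}
By Theorem \ref{joint}, $\Gamma=0$ exactly when $\Lambda=0$. This means that all $\bar\rho_i=0$ and $\sum_i\bar q_i<1$. The deadline then requires $B_i\ge B_i(t)$, and equality minimizes both sums.
\end{IEEEproof}

Both conditions are monotone in $t$, so (\ref{prob}) is solved by bisection.

\section{Numerical Example}
Take five UEs with $50,50,40,30,30$ samples, a common rate $\bar q_i=q$, no pruning, and Assumption 2 with $\xi_2=0$. Counting minimal sets shows that at least $30$, $40$, $50$ or $60$ samples can be kept silent in every round exactly when $5q$, $4q$, $3.5q$ or $2.5q$, respectively, is at least one. For example, silencing $50$ samples requires one of the two largest UEs or two of the other three. Table \ref{tab} compares (\ref{main}) with (\ref{old}). Its entries are calculated from these formulas.

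\begin{table}[h]
\caption{Error Floor in Units of $\xi_1$}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$q$&0.19&0.20&0.25&0.30\\ \hline
Outage mass $\mu$&0&0.15&0.20&0.25\\ \hline
Exact value (\ref{main})&0&0.0225&0.04&0.0625\\ \hline
Bound (\ref{old})&1.52&1.60&2.00&2.40\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
In this letter, we showed that packet errors with prescribed averages create a dimension-free floor exactly when their rates sum to at least one. Without pruning, we found the supremum of this floor over the initial gap exactly. With worst-case pruning, we found the floor up to a constant under the hypotheses of Theorem \ref{joint} and $\beta\Delta\ge G^2$. The exact constant with pruning remains open. So does the regime $\beta\Delta\ll G^2$ beyond identical UEs that do not prune.

\section*{Appendix A: A Relay of Outages}
Both converses force the BS to learn a sequence of secrets in order. The holders of each secret fall silent just when it is needed.

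Split an initial segment of the rounds into consecutive, possibly empty windows $1,\dots,T$. In window $t$, nobody prunes, and exactly the UEs in a set $A_t$ lose their packets. Let $A_{T+1}$ be a further set, disjoint from $A_T$.

The task depends on independent secrets. The secrets $u_1,\dots,u_T$ are uniform on the unit sphere of $\R^n$, and $u_{T+1}=\sigma$ is a uniform sign. For $1\le t\le T$, there is a closed set $\mathcal B_t$ determined by $u_1,\dots,u_t$. The \emph{level} of a point is the largest $t$ for which it lies in $\mathcal B_t$, or $0$ if there is none. We require two properties.
\begin{itemize}
\item[(R1)] For each fixed $x$, $\Pr(x\in\mathcal B_t\mid u_1,\dots,u_{t-1})\le p$, where $p=e^{-3n/8}$.
\item[(R2)] At points of level $t$, $F_i$ and $\nabla F_i$ are given by a formula whose only secrets are $u_1,\dots,u_t$ and, if $i\in A_{t+1}$, also $u_{t+1}$.
\end{itemize}

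In both constructions, $x\in\mathcal B_t$ means $\|z-u_t\|\le1/2$ for a vector $z$ determined by $x$ and the earlier secrets. This forces $\langle u_t,z/\|z\|\rangle\ge\sqrt3/2$. Thus (R1) follows from the cap bound $\Pr(\langle u_t,v\rangle\ge a)\le e^{-na^2/2}$, valid for unit $v$ and $0\le a<1$ \cite[Lemma 2.2]{ball}.

\begin{lemma}\label{relay}
Assume (R1) and (R2), and fix a protocol and its random coins. There is an ideal run that agrees with the real run through window $T$ with probability at least $1-ISQTp$. At the end of that window, the ideal BS state depends only on $u_1,\dots,u_{T-1}$, and the ideal UE states depend only on $u_1,\dots,u_T$.
\end{lemma}
\begin{IEEEproof}
Let $k(i,t)+1$ be the least $j\ge t$ with $i\notin A_j$. Since $A_T\cap A_{T+1}=\emptyset$, we have $t-1\le k(i,t)\le T$. Also, $k(i,t)$ is non-decreasing in $t$.

In window $t$ of the ideal run, answer UE $i$ by the formula in (R2), computing the level from $\mathcal B_1,\dots,\mathcal B_{k(i,t)}$ only. Since $i\notin A_{k(i,t)+1}$, the answer uses only the first $k(i,t)$ secrets. A packet that arrives in window $t$ comes from a UE with $k(i,t)=t-1$. By induction over the rounds, in window $t$ the BS state depends only on the first $t-1$ secrets, and the state of UE $i$ only on the first $k(i,t)$.

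The runs agree unless some ideal query has level above $k(i,t)$. By (R1), each of the at most $ISQ$ queries does so with probability at most $Tp$.
\end{IEEEproof}

We take $n=O(\log(2ISQ(T+1)))$ large enough that $(ISQT+1)p\le1/S$. If the windows fill the horizon, then the ideal output is independent of $u_T$, and therefore
\begin{equation}\label{miss}
\Pr(\hat W\notin\mathcal B_T)\ge1-1/S .
\end{equation}
Any lower bound on the error averaged over the secrets also holds for some fixed choice of them.

\section*{Appendix B: Converse of Theorem \ref{exact}}
Assume $\mu>0$. Let $A_1,\dots,A_T$ be the support of an optimal $\nu$ in (\ref{mu}), and let $A_{T+1}=\emptyset$. Fill the horizon with windows of $\nu(A_t)S+O(1)$ rounds. This channel is admissible, and $w(A_t)\ge\mu$ for $t\le T$.

\emph{Construction.} Fix $\varepsilon>0$ with $\varepsilon^2(1-\xi_2\kappa)<\xi_1\kappa$, and fix $\delta\in(0,1/(6T))$. Define radii and centers by
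\[
a_t=\frac{2T\varepsilon}{\mu\beta}\,\delta^{\,t-T},\qquad c_t=c_{t-1}+6a_tu_t\quad(1\le t\le T),
\]
with $c_0=W_0=0\in\R^n$. Let $\mathcal B_t$ be the closed ball of radius $3a_t$ about $c_t$.

Put $\theta(r)=\min\{1,(r-1)_+\}$ and $V_t(z)=\theta(\|z\|/a_t)\,z/\|z\|$, with $V_t(0)=0$. By convention $a_0=\infty$ and $V_0=0$. The field $V_t$ is $1/a_t$-Lipschitz, because its radial and tangential derivatives lie in $[0,1/a_t]$. Let $h_t$ be the radial function about $c_t$ with
\[
\nabla h_t(x)=V_t(x-c_t)-V_{t-1}(x-c_t).
\]
Normalize it by $h_1(c_1)=0$ and, for $t\ge2$, by $h_t=0$ at distances of at least $2a_{t-1}$ from $c_t$. Set
\[
F_i=\varepsilon\sum_{t:\,i\in A_t}\frac{h_t}{w(A_t)},\qquad\text{so that}\qquad F=\varepsilon\sum_{t=1}^Th_t .
\]
Since $\delta<1/6$, the balls $\mathcal B_t$ are nested and $h_{t+1}$ is supported in $\mathcal B_t$. Near a point of level $t$, all $h_j$ with $j\ge t+2$ therefore vanish. This proves (R2).

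\emph{Assumption 1.} Each $\nabla F_i$ has Lipschitz constant at most $2T\varepsilon/(\mu a_T)=\beta$. Moreover, $h_1\ge0$, $h_1(0)\le6a_1$, and $-2a_{t-1}\le h_t\le0$ for $t\ge2$. The initial gap is thus at most $10\varepsilon a_1$, which depends on neither $S$ nor $n$.

\emph{Assumptions 2 and 2$'$.} Write $\vartheta=\theta(\|x-c_T\|/a_T)\in[0,1]$. Rearranging the sum gives
\begin{align*}
\sum_t\nabla h_t(x)={}&V_T(x-c_T)\\
&+\sum_{t=1}^{T-1}\big[V_t(x-c_t)-V_t(x-c_{t+1})\big].
\end{align*}
Each bracket has norm at most $6a_{t+1}/a_t=6\delta$. The same rearrangement applies to the scalars
\[\|\nabla h_t(x)\|=\theta(\|x-c_t\|/a_t)-\theta(\|x-c_t\|/a_{t-1}).\]
Consequently,
\begin{equation}\label{cone}
\|\nabla F\|\ge\varepsilon(\vartheta-6T\delta),\qquad\sum_t\|\nabla h_t\|\le\vartheta+6T\delta .
\end{equation}
The function $i\mapsto\mathbf 1\{i\in A_t\}/w(A_t)$ has maximum at most $1/\mu$ and $w$-weighted $L^2$ norm at most $1/\sqrt\mu$. By the triangle inequality in the relevant norm, the left side of either assumption is at most $\varepsilon^2(\vartheta+6T\delta)^2/\kappa$. It therefore suffices that
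\[
\varepsilon^2(\vartheta+6T\delta)^2/\kappa\le\xi_1+\xi_2\varepsilon^2(\vartheta-6T\delta)_+^2\quad\text{for all }\vartheta\in[0,1].
\]
At $\delta=0$ this holds strictly, by the choice of $\varepsilon$. By compactness it holds for all small $\delta$.

\emph{Error.} Outside $\mathcal B_T$ we have $\vartheta=1$. By (\ref{miss}) and (\ref{cone}), $\Gamma\ge\varepsilon^2(1-6T\delta)^2$ whenever $\Delta\ge10\varepsilon a_1$. Letting $\delta\downarrow0$ gives $\sup_\Delta\Gamma\ge\varepsilon^2$. Taking the supremum over the permitted $\varepsilon$ proves both cases of (\ref{main}).

Finally, multiplying all losses by a factor in $(0,1]$ preserves the assumptions and scales the gap by that factor. Hence $\Gamma>0$ for every $\Delta$ when $\mu>0$. Together with Lemma \ref{mass}(a) and the upper bound, this proves the threshold. \hfill$\blacksquare$

\section*{Appendix C: Converse of Theorem \ref{joint}}
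Assume $\Lambda>0$ and put $m=\Lambda/4\le1/2$. Below, $C$ denotes absolute constants.

\emph{Step 1: The channel.} Let $k\le1/m$ be the number of UEs with $w_i\ge m$, and call them large. If $\eta_k>0$, one of the two sums in the $k$-th term of (\ref{Lam}) is at least $2m$. So one of the following cases applies. Window lengths are given as fractions of $S$, and rounding does not affect admissibility.

(i) $\eta_k\le0$. Silence the large UEs one at a time, UE $i$ for a fraction at most $\bar q_i$, so as to fill the horizon.

(ii) $\eta_k>0$ and the first sum is at least $2m$. Silence the large UEs one at a time, UE $i$ for a fraction $\bar q_i$. Divide the remaining fraction $\eta_k$ into $J=\lceil2/m\rceil$ equal windows. Give each UE $i>k$ exactly $\lfloor J\min\{1,\bar q_i/\eta_k\}\rfloor$ tokens of weight $w_i$. Deal all tokens cyclically to these windows in order of $i$, and silence each UE where it has a token.

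The tokens of one UE land in distinct windows, and its loss budget is respected. The mean token weight per window is at least $2m-1/J\ge3m/2$. Because the tokens are sorted, any two windows differ in weight by at most the largest token, which is below $m$. Every window thus has weight at least $m/2$.

(iii) $\eta_k>0$ and the second sum is at least $2m$. If $k\ge2$, silence the large UEs one at a time for fractions $\bar q_i$. Put last the large UE $j$ with the smallest value of $w_jb(\bar\rho_j/\eta_k)$, and let $A_{T+1}$ contain all UEs except $j$. The remaining fraction $\eta_k$ is a final window without losses, in which UE $i$ prunes at rate $\rho_i=\min\{1,\bar\rho_i/\eta_k\}$.

If $k\le1$, take $T=0$ and let $A_1$ contain all UEs. The final window is then the whole horizon, with $\rho_i=\bar\rho_i$. Here $\eta_k\ge1/2$, so $b(\bar\rho_i/\eta_k)\le\sqrt2\,b(\bar\rho_i)$. In both subcases,
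\begin{equation}\label{rs}
\sum_iw_ir_i\ge m,\qquad\text{where }r_i=b(\rho_i)\mathbf 1\{i\in A_{T+1}\}\le1 .
\end{equation}

In cases (i) and (ii), set $A_{T+1}=\emptyset$. In all cases, $T\le4/m$ and $w(A_t)\ge m/2$ for $1\le t\le T$.

\emph{Step 2: Scaling.} We construct functions $f_i$ of $x=\beta W/G$ whose gradients, gradient Lipschitz constants and global initial gap are at most $C$. We show that $f=\sum_iw_if_i$ has gradient norm at least $c_0m$ at the output with probability at least $1/4$, for large $S$ and an absolute $c_0>0$. Then set
\[
F_i(W)=c_1\min\{1,\beta\Delta/G^2\}\,(G^2/\beta)\,f_i(\beta W/G).
\]
Since $\xi_1\ge7G^2/8$, a small absolute $c_1$ ensures Assumptions 1 and 2, and the theorem follows.

\emph{Step 3: The chain.} Fix the following functions.
\begin{itemize}
\item $\psi$ is smooth and non-increasing, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$.
\item $H(z)=\|z\|^2/2$ for $\|z\|\le2$, and $H(z)=2\|z\|-2$ otherwise.
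\item $\chi(z)=\gamma(\|z\|)z/\|z\|$, where $\gamma$ is smooth, $0\le\gamma'\le1$, $\gamma(r)=r$ on $[0,2]$, and $\gamma$ is constant on $[3,\infty)$.
\end{itemize}
Thus $\|\chi\|\le3$, the map $\chi$ is $1$-Lipschitz, and its second derivative is bounded by $C$. For $z=(z_1,\dots,z_T)\in(\R^n)^T$, let $\mathcal B_t=\{\|z_t-u_t\|\le1/2\}$. Put $\Psi_0=1$ and
\begin{gather*}
\Psi_t=\psi(\|z_t-u_t\|)^2,\qquad R_t=\textstyle\sum_{j=t}^T\Psi_j,\\
M_t=\Psi_{t-1}\langle u_t,\chi(z_t)\rangle,\qquad N_t=e^{-R_t}M_t,\\
\Phi=\sum_{t=1}^T\big[H(z_t)-3\Psi_{t-1}-M_t\big],\\
f_i^0=m\Phi+m\sum_{t=1}^T\Big(1-\frac{\mathbf 1\{i\in A_t\}}{w(A_t)}\Big)N_t .
\end{gather*}
Then $\sum_iw_if_i^0=m\Phi$. Near a point of level $t<T$, we have $\Psi_j=0$ for $j>t$. Hence $M_j=N_j=0$ for $j>t+1$, and $N_{t+1}=M_{t+1}$. The latter two terms cancel when $i\notin A_{t+1}$, which proves (R2).

We next show that
\begin{equation}\label{large}
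\|\nabla\Phi(z)\|\ge1/4\quad\text{unless }\|z_t-u_t\|\le1/4\text{ for all }t .
\end{equation}
Take the first $t$ with $\|z_t-u_t\|>1/4$, so that $\Psi_{t-1}=1$. Summand $t$ of $\Phi$ contributes $\nabla H(z_t)-D\chi(z_t)^{\top}u_t$ to $\nabla_{z_t}\Phi$. Summand $t+1$, if present, contributes a non-negative multiple of $z_t-u_t$. If $\|z_t\|\le2$, the first contribution equals $z_t-u_t$, so the sum has norm at least $1/4$. If $\|z_t\|>2$, the second contribution vanishes and the first has norm at least $2-1$. This proves (\ref{large}).

\emph{Step 4: Regularity.} Start at $z=0$. Since $\Phi(0)\le0$ and $\Phi\ge-6T$, the gap of $m\Phi$ is at most $24$. Each summand of $\Phi$ involves two adjacent blocks and has a bounded, Lipschitz gradient. Hence $\nabla\Phi$ is $C$-Lipschitz and $m\|\nabla\Phi\|\le Cm\sqrt T\le C$.

The coefficients of $N_t$ in $f_i^0$ are at most $2$ in absolute value. It remains to bound $\sum_t(|N_t'|+|N_t''|)$, where primes denote derivatives along a unit vector $(v_1,\dots,v_T)$. We have $|\Psi_t'|\le C\sqrt{\Psi_t}\|v_t\|$ and $|\Psi_t''|\le C\|v_t\|^2$. Therefore $|R_t'|\le C\sqrt{R_t}$ and $|R_t''|\le C$. It follows that $e^{-R_t}$ and its first two derivatives are bounded by $Ce^{-R_t/2}$.

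With $Y_t=\|v_{t-1}\|+\|v_t\|$ and $v_0=0$, we also have
\[|M_t|\le3\Psi_{t-1},\quad|M_t'|\le C\sqrt{\Psi_{t-1}}\,Y_t,\quad|M_t''|\le CY_t^2 .\]
The product rule now gives
\[
\sum_t(|N_t'|+|N_t''|)\le C\sum_t\big(\Psi_{t-1}e^{-R_t/2}+Y_t^2\big).
\]
Here $\sum_tY_t^2\le4$. The intervals $[R_t,R_t+\Psi_{t-1})$ are disjoint and have length at most one, so $\sum_t\Psi_{t-1}e^{-R_t/2}\le\sqrt e\int_0^\infty e^{-r/2}dr$. This proves the required bound.

In cases (i) and (ii), take $f_i=f_i^0$. Then (\ref{miss}) and (\ref{large}) complete the proof.

\emph{Step 5: Pruning.} In case (iii), add coordinates $y=(y_0,\dots,y_I)$, initialized at $y^*=(0,r_1/2,\dots,r_I/2)$. Let $\zeta=y-y^*$ and $\phi(\zeta)=\zeta_0\psi(\|\zeta\|)$. Define
\[
f_i=f_i^0+H(\zeta)+\sigma\,\Psi_T\,r_i^2\,\phi(\zeta/r_i),
\]
omitting the last term if $r_i=0$. Since $r_i\le1$, that term and its first two derivatives are bounded by $C$, so the bounds required in Step 2 still hold. It vanishes near points of level below $T$, so (R2) also holds.

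At rate $\rho$, let UE $i$ set $y_i$ to zero whenever $|y_i|\le(\beta D/G)\sqrt\rho$. In the variable $W$, this rule satisfies Assumption 3. In the final window its cutoff is at least $r_i$. Every pruned point there has $y_i=0$ or $|y_i|>r_i$, and hence $\|\zeta\|\ge r_i/2$. At such points, the term containing $\sigma$ vanishes together with its gradient. Continuing the ideal run of Lemma \ref{relay} through the final window thus produces an output that does not depend on $\sigma$. It equals the real output with probability at least $1-1/S$.

Fix $u_1,\dots,u_T$, and suppose that some point has $\|\nabla f\|\le c_0m$ for both signs, where $c_0<1/4$. Averaging the two gradients gives $\|\nabla\Phi\|\le c_0$ and $\|\zeta\|\le c_0m$. By (\ref{large}), $\Psi_T=1$. Half the difference of the two gradients then has $y_0$-component
\begin{align*}
\sum_{i:\,r_i>0}w_ir_i\,\partial_0\phi(\zeta/r_i)&\ge\sum_{i:\,r_i>0}w_i(r_i-C\|\zeta\|)\\
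&\ge m(1-Cc_0),
\end{align*}
where we used $\partial_0\phi(0)=1$ and (\ref{rs}). For a small absolute $c_0$ this exceeds $c_0m$, a contradiction. So the real output has gradient norm above $c_0m$ with probability at least $1/2-1/S$. \hfill$\blacksquare$

\section*{Appendix D: Proof of Proposition \ref{small}}
We reuse old gradients, as in \cite{gu}. Let $n_i$ be the total number of packets lost by UE $i$. By Chebyshev's inequality, $(n_i/S-\bar q_i)_+\to0$ in probability. Put $S'=\lfloor S/4\rfloor$ and broadcast $W_0$ in the first $S-S'$ rounds. If some UE is never heard in these rounds, output $W_0$. This event has vanishing probability and error at most $2\beta\Delta$.

Otherwise, fix $L>0$. In each remaining round, let $g_s$ be the weighted sum of the latest gradients received. Move a distance $L/S'$ along $-g_s$, or stay if $g_s=0$. If the gradient of UE $i$ is $\ell_{i,s}$ rounds old, then
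\[\|g_s-\nabla F(W_s)\|\le e_s:=(\beta L/S')\textstyle\sum_iw_i\ell_{i,s}.\]
The age $\ell_{i,s}$ is at most $n_i$ and is nonzero in at most $n_i$ rounds. Hence $\sum_s\ell_{i,s}\le n_i^2$. Each step lowers $F$ by at least $(L/S')(\|g_s\|-e_s)-\beta L^2/(2S'^2)$.

Output the iterate that minimizes $\|g_s\|+e_s$. Summing the descent inequalities gives
\[
\|\nabla F(\hat W)\|\le\frac\Delta L+\frac{\beta L}{2S'}+2\beta L\sum_iw_i\frac{n_i^2}{S'^2}.
\]
By bounded convergence, $\sqrt\Gamma\le\Delta/L+32\beta L\sum_iw_i\bar q_i^2$. Optimizing over $L$ proves the first claim.

Now let the UEs be identical, with rate $q$. By Lemma \ref{mass}(c), either $\mu=0$ or $q\le2\mu$. The first claim and Theorem \ref{exact} give the upper bound in the second claim.

For the lower bound, note that $\Lambda\ge\mu$. Indeed, condition an optimal $\nu$ on $A\cap\{1,\dots,k\}=\emptyset$, an event of probability at least $\eta_k$. The conditional mean of $w(A)$ is at least $\mu$ and at most the first sum in (\ref{Lam}). Now apply Theorem \ref{joint} to the smaller class of tasks in which $(\xi_1,\xi_2)$ is replaced by $(\min\{\xi_1,\beta\Delta\},0)$. \hfill$\blacksquare$

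\end{document}
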